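\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,fullpage}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Note on Compressed Sensing with Unobserved Support Changes:\\
One Measurement per Coefficient, One Logarithm per Innovation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note considers the recovery of $N$ compressible signals of $\Rbb^n$ whose significant supports $S_t$ drift and are never revealed. The signals are fixed in advance and are measured with independent Gaussian vectors in white Gaussian noise. A known tolerance $\epsilon_t$ bounds the noise level and the $\ell_2$-norm of the signal outside $S_t$. The amplitudes on $S_t$ are arbitrary.

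If the decoder may tell the sensor when to stop, we show that $\sum_t\#S_t+O(Nd+K\log(en/d))$ measurements suffice in expectation, where $K$ counts the support changes and $24\le d\le n$ is a free parameter. A frame that receives $m_t$ measurements is recovered within $O(\sqrt{m_t/d}\,\epsilon_t)$ with probability $1-O(e^{-cd})$. The decoder runs in polynomial time, knows neither the sizes $\#S_t$ nor $K$, and competes with the best choice of supports in hindsight.

Without feedback, if $\#S_t\le s$ for a known $s$, then $s+d$ measurements per frame give the same accuracy on all but an expected $O(1+K\log(en/d)/d+Ne^{-cd})$ frames. The middle term is optimal when $2d\le s\le n/2$, $K\ge2d$ and $n/d$ is large.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Compressed Sensing with partially known support was introduced by Vaswani and Lu \cite{VL} for sequences of sparse signals, each frame being decoded with the help of the previous support. Jacques \cite{J} proved that the corresponding program, the \emph{innovative} Basis Pursuit DeNoise (\emph{i}BPDN), is stable for one noisy and compressible frame. He left for later work the question of how many measurements a whole sequence requires, in terms of its amount of innovation.

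There is a natural target. Suppose that an oracle supplies a set of size $s$ which misses only $k$ significant coefficients. Cancelling this set \cite{DBWB,BSV} uses up exactly $s$ Gaussian measurements, and $O(k\log(en/k))$ more recover the rest. The total is
\begin{equation}
\label{eq:target}
s\ +\ O\big(k\log(en/k)\big),
\end{equation}
with no factor in front of $s$.

In noise, a decoder cannot play the part of this oracle. With $s+d$ measurements, each coefficient is known only up to about $\epsilon/\sqrt d$. The coefficients below that level may have a total norm of order $\sqrt{s/d}\,\epsilon$, which becomes the noise of the next frame if they are discarded. If they are kept, there is no way to tell which indices have left the support. Moreover, the support can move while the amplitudes are small, and the amplitudes can then grow all at once. The stability results of \cite{ZV,VZ} avoid these situations by limiting the number of small coefficients. They also require an accurate first frame and a Restricted Isometry Property (RIP) of order at least $s$, which takes of the order of $s\log(n/s)$ measurements.

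We show that the rate \eqref{eq:target} is nevertheless attainable without any assumption on the amplitudes, provided that the measurement vectors and the noise are Gaussian and drawn afresh, and that a tolerance is given for each frame. Our main result, Theorem~\ref{thm:main}, lets the decoder stop the acquisition of each frame. Against \emph{every} sequence of supports that describes the signals within tolerance, it pays in expectation one measurement per coefficient, $O(\log n)$ per support change, and an overhead per frame that sets its accuracy. Theorem~\ref{thm:fixed} removes the feedback, at the price of losing some frames. It holds for any surplus $d=m-s$ between a constant and $n$. Theorem~\ref{thm:lower} gives lower bounds in both settings.

The decoders keep a score for each index, and draw the ``known'' set at random from these scores. The point of the proof is that a failed reconstruction improves the scores in proportion to the number of surplus measurements that it wasted, however large the support is.

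\section{Framework and Notations}
\label{sec:fmwk}

We work in the canonical basis; by the rotation invariance of the measurements, any orthonormal basis would do. For $S\subset\{1,\dots,n\}$, we write $\#S$ for its size, $S^c$ for its complement, and $u_S$ for the vector equal to $u$ on $S$ and to $0$ elsewhere. The matrix $\Phi_S$ consists of the columns of $\Phi$ indexed by $S$, and $\Phi_S^\dagger$ is its pseudoinverse. The letters $c,C$ denote positive absolute constants whose values may change. We use repeatedly that a chi-square variable $\chi^2_\nu$ lies in $[\nu/4,4\nu]$ with probability at least $1-2e^{-c\nu}$.

The frames $x^1,\dots,x^N\in\Rbb^n$ are arbitrary deterministic vectors. Frame $t$ comes with a tolerance $\epsilon_t>0$, known to the decoder. The decoder also receives an initial guess $S_0$ of the support, which may be wrong or empty. A sequence of sets $S_1,\dots,S_N$ is \emph{admissible} if
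$$
\|x^t_{S_t^c}\|_2\ \le\ \epsilon_t\qquad\text{for all }t,
$$
and its \emph{innovation} is
$$
K\ =\ \sum_{t=1}^N\#(S_t\,\triangle\,S_{t-1}).
$$
There are in general many admissible sequences. The decoder is told none of them.

\section{Sensing Model}
\label{sec:model}

The $j^{\rm th}$ measurement of frame $t$ is
$$
y_j^t\ =\ \scp{\varphi_j^t}{x^t}+\xi^t_j,\qquad \varphi^t_j\sim\mathcal N(0,{\rm Id}_n),\quad \xi_j^t\sim\mathcal N(0,\sigma_t^2),\quad \sigma_t\le\epsilon_t .
$$
All these variables are independent. The decoder knows the vectors $\varphi_j^t$, but not $\sigma_t$. Within a frame we drop the index $t$, and write $y=\Phi x+\xi$ for the measurements read so far.

In the \emph{rateless} model, the sensor measures frame $t$ until the decoder tells it to stop, after $m_t$ measurements. Nothing else is sent back. In the \emph{fixed-rate} model there is no feedback, and each frame gets $m$ measurements.

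If $x$ is supported on a known set of size $s$ and $m=s+d$, least squares has mean squared error $\sigma^2s/(d-1)$. Our reference accuracy is therefore $\sqrt{m/d}\,\epsilon$.

\section{Reconstructing on Unobserved Innovation}
\label{sec:rec}

Fix an integer $24\le d\le n$. Two small absolute constants $\lambda\le1/4$ and $\beta\le1$ will be chosen in Lemma~\ref{lem:score}. We put
$$
L=140\sqrt{1+1/\lambda},\qquad B=\log\frac{16n}{\beta d},\qquad \gamma=\beta/9 .
$$
Before frame $t$, the decoder holds a vector of scores $\theta^t\in[-B,B]^n$. Initially $\theta^1_i=B$ on $S_0$ and $\theta^1_i=-B$ elsewhere. To \emph{clip} a vector is to project it onto $[-B,B]^n$. With any $\theta\in\Rbb^n$ we associate
$$
p_i=\frac1{1+e^{-\theta_i}},\qquad w_i=\sqrt{1+\max(-\theta_i,0)},\qquad V=\sum_ip_i(1-p_i),\qquad D_0=\Big\lceil\frac{V+d}8\Big\rceil,
$$
and the norm $\|u\|_w=\sum_iw_i|u_i|$. Note that $D_0\ge3$. A frame is processed with the following four operations.

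\paragraph{Dithering.} The decoder adds an independent $\mathcal N(0,\epsilon^2/\lambda)$ variable to each measurement. From now on it is included in $y$ and $\xi$, so that the noise variance is $\bar\sigma^2=\sigma^2+\epsilon^2/\lambda$.

\paragraph{Cancelling.} Draw a set $T$ by including each index $i$ independently with probability $p_i^2$, and let $q=\#T$. The square gives
\begin{equation}
\label{eq:size}
\Ebb\, q\ =\ \sum_ip_i-V,
\end{equation}
so that uncertain scores free some measurements for the search.

Each row read after the $q^{\rm th}$ adds one dimension to the nullspace of $\Phi_T^\top$, earlier vectors being padded with a zero. Let $\omega_1,\omega_2,\dots$ be the resulting nested orthonormal basis, computed from $\Phi_T$ alone. The $j^{\rm th}$ \emph{cancelled pair} is $(\Phi_{T^c}^\top\omega_j,\scp{\omega_j}{y})$. It does not involve $x_T$. For a vector $z$ supported on $T^c$, we set
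$$
\hat x(z)=z+\Phi_T^\dagger(y-\Phi z),\qquad \rho(z)^2=\|x_{T^c}-z\|_2^2+\bar\sigma^2,
$$
where the least squares term is placed on $T$. The quantity $\rho(z)$ is used only in the analysis.

\paragraph{Attempt of size $D$.} Read two new blocks $(\wt\Phi,\wt y)$ and $(\wt\Phi',\wt y')$ of $D$ cancelled pairs each. Compute a vector $z$ that solves
\begin{equation}
\label{eq:fit}
\min_{z\,:\,z_T=0}\ \|\wt y-\wt\Phi z\|_2+5\|z\|_w
\end{equation}
up to an additive error $\epsilon\sqrt D$ in the objective. \emph{Accept} $z$ if $\|\wt y'-\wt\Phi'z\|_2\le L\epsilon\sqrt D$, and \emph{reject} it otherwise.

\paragraph{Scoring a rejected attempt.} Let $z$ be its solution and $D$ its size. Read a new block $(\wt\Phi'',\wt y'')$ of $D$ cancelled pairs, and call $a_i$ the columns of $\wt\Phi''$. Let $r=\wt y''-\wt\Phi''z$, and compute $u=\hat x(z)$ from all the rows read so far. Define
\begin{align*}
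X_i&=\frac1{[(\Phi_T^\top\Phi_T)^{-1}]_{ii}},& W_i&=(D+1)\,\frac{X_iu_i^2}{X_iu_i^2+\|r\|_2^2}&&\text{for }i\in T,\\
X_i&=\|a_i\|_2^2,& W_i&=D\,\frac{\scp{a_i}{r+z_ia_i}^2}{X_i\,\|r+z_ia_i\|_2^2}&&\text{for }i\in T^c.
\end{align*}
The new scores are $\theta'_i=\theta_i+\lambda(W_i-1)$. Each $W_i$ has mean exactly $1$ when $x_i=0$, whether or not $i$ was cancelled. Hence all $n$ indices are tested without bias, although only $O(D)$ measurements are left after the cancellation.

\medskip
The \textbf{rateless decoder} treats frame $t$ as follows.
\begin{enumerate}
\item Set $\theta=\theta^t-\gamma\one$, where $\one=(1,\dots,1)$, and draw $T$.
\item Run attempts of sizes $D_j=2^jD_0$, for $j=0,1,\dots$, until one is accepted. Call $J$ its index and $z$ its solution.
\item If $J\ge1$, score attempt $J-1$ to get $\theta'$. Otherwise let $\theta'=\theta$.
\item Stop the sensor, output $\hat x^t=\hat x(z)$, and clip $\theta'$ to get $\theta^{t+1}$.
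\end{enumerate}

\section{Instance Optimality in the Number of Measurements}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Consider the rateless model of Section~\ref{sec:model}, with $24\le d\le n$. For every sequence of signals and every admissible sequence $(S_t)$ of innovation $K$, the rateless decoder satisfies
\begin{equation}
\label{eq:main}
\Ebb\sum_{t=1}^Nm_t\ \le\ \sum_{t=1}^N\#S_t\ +\ C\Big(Nd+K\log\frac{en}d\Big).
\end{equation}
Moreover, for each $t$, with probability at least $1-Ce^{-cd}$,
\begin{equation}
\label{eq:acc}
\|\hat x^t-x^t\|_2\ \le\ 18L\,\sqrt{m_t/d}\ \epsilon_t .
\end{equation}
\end{theorem}

The proof rests on four lemmas about a single frame. In them, $\theta$ and $x$ are fixed, and $S$ is a set with $\|x_{S^c}\|_2\le\epsilon$. With $\psi(u)=\log(1+e^u)$, we measure the quality of the scores by the cross-entropy
$$
H_S(\theta)\ =\ \sum_{i\in S}\psi(-\theta_i)+\sum_{i\notin S}\psi(\theta_i)\ =\ \sum_i\psi(\theta_i)-\sum_{i\in S}\theta_i .
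$$
The part of the signal that is unexpected and visible at resolution $\tau>0$ is measured by
$$
G(\tau)\ =\ \sum_{i\in S}(1-p_i)\min\big(x_i^2/\tau^2,\,w_i^2\big).
$$
The plan is to show that a rejection makes $G$ large, and that scoring then decreases $H_S$. We first record the effect of the cancellation.

\begin{lemma}
\label{lem:cancel}
Fix $T$ and $M\ge1$. Consider the first $m=q+M$ rows, and let $Q=\Phi_T(\Phi_T^\top\Phi_T)^{-1/2}$.
\begin{enumerate}
\item[(a)] The $M$ cancelled pairs are independent Gaussian measurements of $x_{T^c}$ with noise variance $\bar\sigma^2$. These pairs, $\Phi_T$, $Q^\top\Phi_{T^c}$ and $Q^\top\xi$ are mutually independent.
\item[(b)] If $z$ is a function of the pairs, then $\hat x(z)_T-x_T=\rho(z)(\Phi_T^\top\Phi_T)^{-1/2}g$, where $g$ is a standard Gaussian vector independent of $\Phi_T$ and of the pairs.
\item[(c)] For $i\in T$ we have $X_i\sim\chi^2_{M+1}$. Also, $\|(\Phi_T^\top\Phi_T)^{-1/2}g\|_2^2$ is distributed as a ratio $\chi_q^2/\chi^2_{M+1}$ of independent variables.
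\item[(d)] If $M\ge d/4$, then $\|\hat x(z)-x\|_2\le9\sqrt{m/d}\,\rho(z)$ with probability at least $1-Ce^{-cd}$, conditionally on the pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $[Q,\omega_1,\dots,\omega_M]$ is orthogonal and depends only on $\Phi_T$. Its transpose maps $[\Phi_{T^c},\xi/\bar\sigma]$ to a standard Gaussian matrix independent of $\Phi_T$. This gives (a). It also gives (b), with $\rho(z)g=Q^\top(\Phi(x_{T^c}-z)+\xi)$.

The variable $X_i$ is the squared distance from one column of $\Phi_T$ to the span of the other $q-1$, so it is $\chi^2_{M+1}$. By rotation invariance, $1/(v^\top(\Phi_T^\top\Phi_T)^{-1}v)$ has the same law for every unit vector $v$. Conditioning on $g$ proves (c).

Finally, $\chi_q^2\le4m$ and $\chi^2_{M+1}\ge d/16$ with probability at least $1-Ce^{-cd}$. The squared error is then at most $(1+64m/d)\rho(z)^2\le68(m/d)\rho(z)^2$.
\end{proof}

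Let $\kappa=1/38400$ and $\kappa_1=\kappa/4900$. An attempt of size $D$ is called \emph{regular} if either it is accepted and $\rho(z)\le2L\epsilon$, or it is rejected and $G(\rho(z)/\sqrt D)\ge\kappa_1D$.

\begin{lemma}
\label{lem:attempt}
An attempt of size $D\ge D_0$ is regular with probability at least $1-Ce^{-cD}$, over the choice of $T$ and of its two blocks.
\end{lemma}

\begin{proof}
The function $G$ is continuous and nonincreasing, and it tends to $0$. Let $\tau$ be the smallest number such that $\tau\ge\bar\sigma/\sqrt D$ and $G(\tau)\le\kappa D$. It is deterministic, and $\epsilon\le\bar\sigma\le\sqrt D\tau$. We first prove that, with probability at least $1-Ce^{-cD}$,
\begin{equation}
\label{eq:rho}
\rho(z)\ \le\ 70\sqrt D\,\tau .
\end{equation}

\emph{The set $T$.} We have $\Pbb(i\notin T)\le2(1-p_i)$. By Chernoff's bound, a sum of independent $[0,1]$-valued variables of mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. Therefore, with probability at least $1-2e^{-cD}$,
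\begin{equation}
\label{eq:T}
\sum_{i\notin T}p_i\le32D\qquad\text{and}\qquad\sum_{i\in S\setminus T}\min(x_i^2/\tau^2,w_i^2)\le6\kappa D .
\end{equation}
Indeed, the first sum has mean at most $2V\le16D$. In the second, the indices with $\theta_i<0$ have $1-p_i>1/2$ and always contribute at most $2\kappa D$. The other terms lie in $[0,1]$ and have total mean at most $2\kappa D$.

Fix a set $T$ satisfying \eqref{eq:T}. Let $U=\{i\in S\setminus T:|x_i|>\tau w_i\}$ and $x'=x_{T^c\setminus U}$. Then
$$
\sum_{i\in U}w_i^2\le6\kappa D=\frac D{80^2},\qquad \|x'\|_2^2+\bar\sigma^2\le6\kappa D\tau^2+\epsilon^2+\bar\sigma^2\le3D\tau^2 .
$$
The entries of $\zeta=\wt y-\wt\Phi x_U$ are independent centered Gaussians of variance $\|x'\|_2^2+\bar\sigma^2$. So $\|\zeta\|_2\le2\sqrt3\,D\tau$ with probability at least $1-2e^{-cD}$.

\emph{The matrix $\wt\Phi$.} We use Gordon's theorem \cite{G} (see also \cite[Ch.~9]{FR}). For a closed subset $\Theta$ of the unit sphere and a standard Gaussian vector $g$, it states that
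$$
\min_{v\in\Theta}\|\wt\Phi v\|_2\ \ge\ \sqrt{D-1}-\Ebb\max_{v\in\Theta}\scp gv-h
$$
with probability at least $1-e^{-h^2/2}$. Take for $\Theta$ the unit vectors supported on $T^c$ with $5\|v\|_w\le\sqrt D/4$. We have $\Ebb(|g_i|-b)_+^2\le e^{-b^2/2}$ for $b\ge0$, and $e^{1-w_i^2}\le2p_i$. Hence
$$
\Ebb\max_{v\in\Theta}\scp gv\ \le\ \frac{\sqrt D}4+\Big(\sum_{i\notin T}e^{-25w_i^2/2}\Big)^{1/2}\ \le\ \frac{\sqrt D}4+\big(64\,e^{-25/2}D\big)^{1/2}\ \le\ 0.3\sqrt D .
$$
Since $\sqrt{D-1}\ge0.8\sqrt D$, the choice $h=\sqrt D/4$ shows that, with probability at least $1-e^{-D/32}$,
\begin{equation}
\label{eq:RE}
\|\wt\Phi v\|_2+5\|v\|_w\ \ge\ \tfrac14\sqrt D\,\|v\|_2\qquad\text{for all $v$ supported on }T^c.
\end{equation}
For unit vectors outside $\Theta$ this inequality is automatic.

\emph{The program \eqref{eq:fit}.} Put $v=z-x_U$. Comparing the objective at $z$ and at $x_U$ gives
$$
\|\wt\Phi v\|_2+5\|v\|_w\ \le\ 2\|\zeta\|_2+10\|v_U\|_w+\epsilon\sqrt D\ \le\ (4\sqrt3+1)D\tau+\tfrac18\sqrt D\,\|v\|_2 .
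$$
By \eqref{eq:RE}, $\|v\|_2\le8(4\sqrt3+1)\sqrt D\tau$. As $\rho(z)\le\|v\|_2+(\|x'\|_2^2+\bar\sigma^2)^{1/2}$, we obtain \eqref{eq:rho}.

\emph{The test.} Given $z$, the variable $\|\wt y'-\wt\Phi'z\|_2^2$ is distributed as $\rho(z)^2\chi_D^2$. Suppose that this $\chi_D^2$ lies in $[D/4,4D]$ and that \eqref{eq:rho} holds. An acceptance then implies $\rho(z)\le2L\epsilon$. A rejection implies $\rho(z)>L\epsilon/2\ge70\bar\sigma$. In that case \eqref{eq:rho} forces $\tau>\bar\sigma/\sqrt D$, so that $G(\tau)=\kappa D$ by minimality. Consequently
$$
G(\rho(z)/\sqrt D)\ \ge\ G(70\tau)\ \ge\ G(\tau)/4900\ =\ \kappa_1D .
$$
In both cases the attempt is regular.
\end{proof}

The next lemma describes the update of a single score.

\begin{lemma}
\label{lem:one}
Let $\nu\ge2$ and $\mu\in\Rbb$. For independent $Z\sim\mathcal N(0,1)$ and $\chi_\nu^2$, set
$$
W=(\nu+1)\frac{(Z+\mu)^2}{(Z+\mu)^2+\chi^2_\nu}.
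$$
Let $\theta\in\Rbb$, with its associated $p$ and $w$, and let $\theta'=\theta+\lambda(W-1)$ with $0<\lambda\le1/4$. Then, with $C$ independent of $\lambda$,
\begin{align*}
\Ebb\,\psi(\theta')-\psi(\theta)\ &\le\ C\lambda^2p(1-p)+2\lambda\mu^2,\\
\Ebb\,\psi(-\theta')-\psi(-\theta)\ &\le\ C\lambda^2p(1-p)-\tfrac1{768}\lambda(1-p)\min(\mu^2,w^2,\nu).
\end{align*}
\end{lemma}

\begin{proof}
The noncentral chi-square $(Z+\mu)^2$ has the law of $Z^2+Y$, where $Y$ is an independent chi-square whose number of degrees of freedom is twice a Poisson variable of mean $\mu^2/2$. Thus $Y\ge0$, $\Ebb Y=\mu^2$ and $\Ebb Y^2=\mu^4+4\mu^2$. Let $R=Z^2+\chi_\nu^2$ and $W_0=(\nu+1)Z^2/R$. The variables $R$, $W_0$ and $Y$ are independent, $\Ebb W_0=1$, and we may write
$$
W=W_0+\Delta,\qquad \Delta=(\nu+1-W_0)\frac Y{R+Y}\ \ge\ 0 .
$$

Put $\theta_0=\theta+\lambda(W_0-1)$. Since $W_0=\Ebb[Z^2\,|\,W_0]$, Jensen's inequality gives
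$$
\Ebb\,(W_0-1)^2e^{|W_0-1|/4}\ \le\ \Ebb\,(Z^2-1)^2e^{|Z^2-1|/4}\ <\ \infty .
$$
Moreover $\psi''(\pm\theta+h)\le e^{|h|}p(1-p)$ for all $h$. By Taylor's formula, for both signs,
\begin{equation}
\label{eq:null}
\Ebb\,\psi(\pm\theta_0)-\psi(\pm\theta)\ \le\ C\lambda^2p(1-p).
\end{equation}
The first claim follows, because $\psi$ is $1$-Lipschitz and $\Ebb\Delta\le\nu\mu^2\,\Ebb R^{-1}=\nu\mu^2/(\nu-1)\le2\mu^2$.

For the second claim, note that $\psi(-\theta')\le\psi(-\theta_0)$ always. The event $\{W_0\le2,\ R\le2(\nu+1)\}$ has probability at least $1/4$ and is independent of $Y$. On it, $\Delta\ge\min(Y,\nu)/8$ and $\theta_0+\lambda w^2\le\theta+w^2$. Considering separately $\theta\ge0$ and $\theta<0$, one checks that $\psi'(-\theta-h)\ge(1-p)/4$ for all $h\le w^2$. So, on this event and with $b=\min(w^2,\nu)\ge1$,
$$
\psi(-\theta_0)-\psi(-\theta')\ \ge\ \tfrac14\lambda(1-p)\min(\Delta,w^2)\ \ge\ \tfrac1{32}\lambda(1-p)\min(Y,b).
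$$
Finally, by Cauchy-Schwarz, for $\mu\ne0$,
$$
\Ebb\min(Y,b)\ \ge\ \Ebb\frac{bY}{Y+b}\ \ge\ \frac{b\,(\Ebb Y)^2}{\Ebb\, Y(Y+b)}\ =\ \frac{b\mu^2}{\mu^2+4+b}\ \ge\ \frac{\min(\mu^2,b)}6 .
$$
Together with \eqref{eq:null}, this proves the second claim.
\end{proof}

\begin{lemma}
\label{lem:score}
The absolute constants $\lambda$ and $\beta$ can be chosen so that the following holds. Let $D\ge D_0$ and $D\le M\le9D$. Condition on $T$ and on the first $M-D$ cancelled pairs, and suppose that they contain a rejected attempt of size $D$, which is scored with the next $D$ pairs. Then
$$
\Ebb\,H_S(\theta')-H_S(\theta)\ \le\ \begin{cases}-\beta D&\text{if the attempt is regular,}\\ \phantom{-}\beta D&\text{otherwise.}\end{cases}
$$
\end{lemma}

\begin{proof}
Write $\rho=\rho(z)$. Let $i\in T$, and condition also on $\Phi_T$. By Lemma~\ref{lem:cancel}, $\sqrt{X_i}\,u_i$ is Gaussian with mean $\sqrt{X_i}\,x_i$ and variance $\rho^2$. It is independent of $\|r\|_2^2\sim\rho^2\chi_D^2$. Hence $W_i$ has the law of Lemma~\ref{lem:one}, with $\nu=D$ and $\mu_i^2=X_ix_i^2/\rho_i^2$, where $\rho_i=\rho$.

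Let now $i\notin T$, and condition instead on $a_i$. Then $r+z_ia_i$ is Gaussian with mean $x_ia_i$ and covariance $\rho_i^2\,{\rm Id}$, where $\rho_i^2=\rho^2-(x_i-z_i)^2$. Hence $W_i$ has again this law, with $\nu=D-1$ and $\mu_i^2=X_ix_i^2/\rho_i^2$.

In both cases $\bar\sigma\le\rho_i\le\rho$. Under the conditioning of the statement, $X_i$ is chi-square with between $D$ and $10D$ degrees of freedom. So $\Ebb X_i\le10D$ and $\Pbb(X_i\ge D/2)\ge1/2$. Thanks to the dither,
$$
\sum_{i\notin S}\Ebb\mu_i^2\ \le\ 10D\epsilon^2/\bar\sigma^2\ \le\ 10\lambda D .
$$
We now sum the bounds of Lemma~\ref{lem:one} over $i$, which requires no independence between indices. As $V\le8D$,
$$
\Ebb\,H_S(\theta')-H_S(\theta)\ \le\ C_1\lambda^2D-c_1\lambda\sum_{i\in S}(1-p_i)\min\big(Dx_i^2/\rho^2,\,w_i^2,\,D\big),
$$
where $C_1$ and $c_1\le1$ do not depend on $\lambda$.

The last sum is at least $\min(G(\rho/\sqrt D),D/2)$. Indeed, if the cap $D$ changes one of its terms, then $w_i>1$ and $p_i<1/2$, and this term alone exceeds $D/2$. For a regular attempt the sum is thus at least $\kappa_1D$. It remains to take $\lambda=\min(1/4,\,c_1\kappa_1/(2C_1))$ and $\beta=c_1\kappa_1\lambda/2$.
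\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We need three properties of the nonnegative function $H_S$. It is convex with gradient $p-\one_S$, so that for every real $h$,
\begin{equation}
\label{eq:shift}
H_S(\theta+h\one)-H_S(\theta)\ \ge\ h\Big(\sum_ip_i-\#S\Big).
\end{equation}
Next, clipping increases $H_S$ by at most $n\psi(-B)\le ne^{-B}=\beta d/16$. Finally, $|H_S-H_{S'}|\le B\,\#(S\triangle S')$ on $[-B,B]^n$. Since $H_{S_0}(\theta^1)\le\beta d/16$, the decrements $\delta_t=H_{S_t}(\theta^t)-H_{S_t}(\theta^{t+1})$ satisfy
\begin{equation}
\label{eq:tele}
\sum_{t=1}^N\delta_t\ \le\ \beta d/16+BK .
\end{equation}

Consider frame $t$, write $S=S_t$, and condition on the earlier frames. We may regard every attempt $j\ge0$ as defined on an infinite stream of measurements, whether or not it is executed. Let $\pi_j\le Ce^{-cD_j}$ be the probability that it is not regular. Since $G\le\sum_iw_i^2$, a regular attempt of large enough size is accepted. Hence $J$ is finite almost surely and $\Ebb D_J<\infty$.

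Put $D_*=D_{J-1}$ if $J\ge1$, and $D_*=0$ otherwise. The number of cancelled pairs read is $2D_0\le V+d$ if $J=0$. If $J\ge1$, it is $2(D_0+\dots+D_J)+D_*\le9D_*$. By \eqref{eq:size},
\begin{equation}
\label{eq:cost}
\Ebb\,m_t\ \le\ \sum_ip_i+d+9\,\Ebb D_* .
\end{equation}

For $j\ge1$, the event $\{J=j\}$ is determined by $T$ and by the pairs that precede the scoring block, and it fixes the total number $M$ of pairs. Lemma~\ref{lem:score} therefore applies on each of these events. Summing over $j$,
$$
\beta\,\Ebb D_*\ \le\ H_S(\theta)-\Ebb H_S(\theta')+2\beta\sum_{j\ge0}D_j\pi_j\ \le\ H_S(\theta)-\Ebb H_S(\theta')+C .
$$
On the other hand, \eqref{eq:shift} with $h=\gamma$ gives
$$
\gamma\Big(\sum_ip_i-\#S\Big)\ \le\ H_S(\theta^t)-H_S(\theta).
$$
We add these two inequalities and divide by $\gamma=\beta/9$. With \eqref{eq:cost} and the cost of clipping, we get
$$
\Ebb\,m_t\ \le\ \#S_t+Cd+\gamma^{-1}\,\Ebb\,\delta_t .
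$$
Summing over $t$ and using \eqref{eq:tele} proves \eqref{eq:main}, since $B\le C\log(en/d)$.

As for the accuracy, all the attempts are regular with probability at least $1-\sum_j\pi_j\ge1-Ce^{-cd}$. The accepted one then has $\rho(z)\le2L\epsilon_t$. Lemma~\ref{lem:cancel}(d), applied on each event $\{J=j\}$, yields \eqref{eq:acc}.
\end{proof}

\section{Reconstructing at a Fixed Rate}
\label{sec:fixed}

Suppose now that each frame gets $m=s+d$ measurements, where $s\ge1$ is known. The \textbf{fixed-rate decoder} treats frame $t$ as follows.
\begin{enumerate}
\item Set $\theta=\theta^t-h\one$, with the smallest $h\ge0$ for which $\sum_ip_i\le s$. Draw $T$.
\item If $q+3D_0>m$, output nothing and keep $\theta^{t+1}=\theta^t$. Otherwise run one attempt of size $D_0$.
\item If it is accepted, output $\hat x(z)$ and keep $\theta^{t+1}=\theta^t$.
\item If it is rejected, output nothing, score it, and clip $\theta'$ to get $\theta^{t+1}$.
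\end{enumerate}
A frame is \emph{lost} if there is no output, or if the error exceeds $18L\sqrt{m/d}\,\epsilon_t$.

\begin{theorem}
\label{thm:fixed}
Consider the fixed-rate model with $m=s+d$ and $24\le d\le n$. If the signals have an admissible sequence of innovation $K$ with $\#S_t\le s$ for all $t\ge1$, then the expected number of lost frames is at most
$$
1+C\,\frac{K\log(en/d)}d+CNe^{-cd}.
$$
For each frame, the probability of an output whose error exceeds $18L\sqrt{m/d}\,\epsilon_t$ is at most $Ce^{-cd}$.
\end{theorem}

\begin{proof}
The last claim follows from Lemmas~\ref{lem:attempt} and~\ref{lem:cancel}(d). Condition on the frames before $t$. We have $3D_0\le(V+d)/2$, and $\Ebb q\le s-V$ by \eqref{eq:size}. So $q+3D_0>m$ implies $q-\Ebb q>(V+d)/2$. The variance of $q$ is at most $2V$, and Bernstein's inequality bounds the probability of this event by $e^{-cd}$.

It remains to count the rejections. Let $P_t$ be the conditional probability that the attempt is run and rejected. If $h>0$, then $\sum_ip_i=s\ge\#S_t$. Hence \eqref{eq:shift} gives $H_{S_t}(\theta)\le H_{S_t}(\theta^t)$ in all cases. The stored scores change only after a rejection, and clipping then costs at most $\beta d/16\le\beta D_0/2$. By Lemmas~\ref{lem:attempt} and~\ref{lem:score},
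$$
\Ebb\,\delta_t\ \ge\ \tfrac12\beta D_0P_t-CD_0e^{-cD_0}\ \ge\ \tfrac1{16}\beta d\,P_t-Ce^{-cd}.
$$
We conclude by taking expectations, summing over $t$ and using \eqref{eq:tele}.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

The next result applies to all decoders, whatever their running time. The measurements are those of Section~\ref{sec:model}, with $\sigma_t=\epsilon_t=1$.

\begin{theorem}
\label{thm:lower}
Let $A\ge1$, $2\le2d\le s\le n/2$, $n/d\ge(2A)^C$ and $\#S_0=s$.
\begin{enumerate}
\item[(a)] Let $m=s+d$ and $K\ge2d$. For every fixed-rate decoder, causal or not, there are signals supported on sets of size $s$, with innovation at most $K$, for which the expected number of frames not recovered within $A\sqrt{m/d}$ is at least
$$
c\,\min\Big(N,\ \frac{K\log(n/d)}{d\log(2A)}\Big).
$$
\item[(b)] Let $s\ge d\log(n/d)$. Suppose that a rateless decoder recovers each frame of every $s$-sparse sequence within $A\sqrt{m_t/d}$, with probability at least $1-1/s$. Then there are signals supported on sets of size $s$, with innovation at most $2dN$, for which
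$$
\Ebb\sum_{t=1}^Nm_t\ \ge\ Ns+c\,\frac{Nd\log(n/d)}{\log(A\log(n/d))}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $T\subset S_0$ of size $q=s-d$. In $T^c$, choose $d$ disjoint groups of a common size $b\ge n/(2d)$. By assumption we may take $b\ge2^{32}$. Let $v$ have one entry $\alpha/\sqrt d$ at an independent uniform position in each group, and zeros elsewhere. An \emph{epoch} consists of $F$ frames $x^t=v+Rg^t$, where the $g^t$ are independent standard Gaussian vectors on $T$. We concatenate independent epochs, each of which adds at most $2d$ to the innovation.

\emph{Claim.} Suppose that each frame of an epoch gets $q+M$ measurements, and that
\begin{equation}
\label{eq:info}
FM\log(1+\alpha^2)\ \le\ \tfrac1{16}\,d\log b .
\end{equation}
If $R$ is large enough, every estimator of a frame $x^t$ of this epoch has error greater than $\frac{\alpha}{100}\sqrt{q/M}$ with probability at least $1/5$.

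To prove this, replace $x^t_T=Rg^t$ by $Rg^t-(\Phi^t_T)^\dagger(\Phi^tv+\xi^t)$ in each frame. By dominated convergence, this changes the joint law of the signals, matrices and noises by at most $1/20$ in total variation when $R$ is large. In the new model, reveal to the estimator the matrices, the vectors $g^t$ and $(Q^t)^\top\xi^t$, and the cancelled pairs. These data determine the measurements, and together with $v$ they determine $x^t$.

Let $v'$ be a conditionally independent copy of $v$ given the data, and let $x'$ be the corresponding frame. By Lemma~\ref{lem:cancel}(a), the conditional law of $v$ depends only on the cancelled pairs. So $(v,v')$ is independent of $\Phi_T^t$ and $(Q^t)^\top\Phi^t_{T^c}$. By Lemma~\ref{lem:cancel}(c),
\begin{equation}
\label{eq:pair}
\|x^t-x'\|_2^2\ \ge\ \|(\Phi_T^t)^\dagger\Phi^t(v-v')\|_2^2\ \sim\ \|v-v'\|_2^2\ \chi_q^2/\chi^2_{M+1}.
\end{equation}

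Each cancelled pair is one use of a Gaussian channel with signal-to-noise ratio $\alpha^2$. The mutual information thus satisfies $I(v;v')\le\frac12FM\log(1+\alpha^2)\le\frac1{32}d\log b$. Two independent copies of $v$ agree in more than half of the groups with probability at most $2^db^{-d/2}\le b^{-d/4}$. By Fano's inequality, $v$ and $v'$ do so with probability at most
$$
\frac{I(v;v')+\log2}{\frac14d\log b}\ \le\ \frac14 .
$$
When they do not, $\|v-v'\|_2\ge\alpha$. Moreover, $\Pbb(\chi_q^2<q/100)\le1/6$ and $\Pbb(\chi^2_{M+1}>24M)\le1/12$. By \eqref{eq:pair}, we have $\|x^t-x'\|_2>\frac\alpha{50}\sqrt{q/M}$ with probability at least $1/2$. An estimate cannot then be within half of this distance of both $x^t$ and $x'$, and its two errors have the same law. It therefore fails with probability at least $1/4$ in the new model, and at least $1/5$ in the original one. The claim is proved.

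For (a), take $M=2d$ and $\alpha=250A$. Since $m\le3q$, the error in the claim is at least $A\sqrt{m/d}$. The largest integer $F$ allowed by \eqref{eq:info} is at least $c\log(n/d)/\log(2A)$. Use $\lfloor K/(2d)\rfloor$ epochs, truncated to $N$ frames or followed by zero frames. The other epochs carry no information about a given one, so each frame of an epoch fails with probability at least $1/5$. Averaging over the signals gives a deterministic sequence with the announced loss.

For (b), take $F=1$, $\alpha=175A\sqrt{M/d}$ and
$$
M=\Big\lfloor c_0\,\frac{d\log(n/d)}{\log(A\log(n/d))}\Big\rfloor .
$$
For a small absolute constant $c_0$, condition \eqref{eq:info} holds and $M\le2q$. For $C$ large enough, we also have $M\ge60d$ and $s\ge10$. The error in the claim is at least $A\sqrt{(q+M)/d}$. A decoder that has stopped after at most $q+M$ measurements is an estimator based on them, so $\Pbb(m_t>q+M)\ge1/5-1/s\ge1/10$.

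With $q-1$ rows, $\Phi_T$ has a nontrivial nullspace, along which $x^t_T$ has a Gaussian component of variance $R^2$ independent of the observations. For large $R$, an accurate output with $m_t<q$ thus has probability at most $1/s$, and $\Pbb(m_t<q)\le2/s$. Therefore
$$
\Ebb\,m_t\ \ge\ q-2+M/10\ \ge\ s+M/20 .
$$
We sum over $t$ and average over the signals.
\end{proof}

\section{Observations}
\label{sec:obs}

First, suppose that $\#S_t\le s$ and that there are on average $k$ changes per frame, with $1\le k\le n$. Taking $d$ of order $k\log(en/k)$ in Theorem~\ref{thm:main} gives the rate \eqref{eq:target}. If $k$ is unknown, the choice $d\approx C\log n$ gives $s+O(k\log n)$ measurements per frame, with a failure probability polynomially small in $n$. Starting from $S_0=\emptyset$ costs an additional $O(s\log(en/d))$ measurements, once.

Second, assume that $d\ge24$, that $K\ge\max(N,2d)$, and that the dimensions satisfy the conditions of Theorem~\ref{thm:lower} with $A=18L$. Theorems~\ref{thm:fixed} and~\ref{thm:lower}(a) then show that the best worst-case expected fraction of lost frames is of order
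$$
\min\Big(1,\ \frac{k\log(n/d)}d\Big),\qquad k=K/N,\quad d=m-s .
$$
The size of the support enters only through the surplus $m-s$. In the rateless model our bounds do not quite match. Theorem~\ref{thm:lower}(b) treats the case of about $d$ changes per frame, and it leaves a factor $\log\log(n/d)$ in the cost of the innovation.

Third, let all the signals share an unknown support of size $s$, so that $K=s$ with $S_0=\emptyset$. For fixed $\eta\in(0,1/2)$ and large $n$, Theorem~\ref{thm:fixed} shows that $s+O(\log(1/\eta))$ measurements per signal recover, in the long run, all but an expected fraction $\eta$ of them.

Finally, admissibility covers the compressibility error of \cite{J}. For a set $T$, let $r=x-x_T$, let $r^k$ be its best $k$-term approximation, and let $e_0(r;k)=k^{-1/2}\|r-r^k\|_1$. Since $\|r-r^{2k}\|_2\le e_0(r;k)$, the set $T\cup{\rm supp}\,r^{2k}$ is admissible as soon as $\epsilon\ge e_0(r;k)$.

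\section{Connection to Recursive Recovery and to Online Learning}
\label{sec:related}

The closest guarantees over time are those of Zhan and Vaswani \cite{ZV}, surveyed in \cite{VZ}. They cover every frame and any bounded noise, under a deterministic condition on the matrix, and in these respects they are stronger than ours. In exchange they need the RIP and the restrictions on small coefficients recalled in Section~\ref{sec:intro}. Theorem~\ref{thm:lower}(a) shows that, with arbitrary amplitudes, a fixed rate close to $s$ must lose frames.

Mota et al.\ \cite{M} adapt the number of measurements from frame to frame. Their guarantee is for noiseless measurements, and it assumes that the quality of the side information varies slowly. They explain that a noisy counterpart is difficult because their quality parameters are discontinuous functions of the signal. The scores used here avoid estimating any such parameter. For a common support, Baron et al.\ \cite{B} show that $s+1$ noiseless measurements per signal suffice as the number of signals grows, when the coefficients are independent Gaussians. Their support estimate uses squared correlations, as do our statistics $W_i$ on $T^c$. We know of no earlier result that attains \eqref{eq:target} for noisy sequences with arbitrary amplitudes.

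Several ingredients are borrowed. The projection is the cancel-then-recover strategy of Davenport et al.\ \cite{DBWB}, studied for partial sparsity in \cite{BSV}. Program \eqref{eq:fit} is a square-root Lasso \cite{BCW,PJ}, with weights that express prior knowledge as in \cite{FMSY}. Stopping on fresh measurements comes from \cite{MSW,W}, and the $W_i$ are classical regression test statistics. Updating only after a mistake is the principle of Littlestone's Winnow \cite{Li}. Keeping the weights in a box in order to follow a moving target is due to Herbster and Warmuth \cite{HW}. The channel capacity argument of Section~\ref{sec:lower} is in the spirit of \cite{PW}.

In the online learning problems above, the learner is told the correct label or its loss. Here it never sees $S_t$. Lemmas~\ref{lem:attempt} and~\ref{lem:score} replace this feedback. Their error terms are proportional to $V+d$ rather than to $s$, and \eqref{eq:size} pays for the part $V$. This is what keeps the coefficient of $\#S_t$ equal to one.

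\section{Numerical Method}
\label{sec:algo}

A QR factorization of $\Phi_T$, updated as the rows arrive, provides the cancelled pairs, the vector $\hat x(z)$ and the numbers $X_i$ on $T$. Program \eqref{eq:fit} is a second-order cone program, and the proofs require only an approximate solution. The rateless decoder solves $O(\log m_t)$ such programs per frame. The fixed-rate decoder solves at most one, together with a monotone scalar equation for $h$. The work per frame is thus polynomial in $n$, in $m_t$ and in the number of digits of precision. Only the $n$ scores are kept from one frame to the next. The constants were chosen to shorten the proofs and are not meant for practical use.

\section{Conclusion}
\label{sec:conclusion}

With fresh Gaussian measurements, white Gaussian noise and known tolerances, the rate promised by a partially known support does not require that the support ever be known. A decoder that can stop the sensor attains it in expectation on every sequence. A decoder without feedback attains it up to a fraction of lost frames, whose order is optimal in the range described in Section~\ref{sec:obs}.

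The proofs use rotation invariance to obtain exactly unbiased tests. It remains open whether the same additive bounds hold for partial Fourier measurements, for adversarial noise, or when the tolerances are unknown.

\begin{thebibliography}{99}
\small

\bibitem{BSV} A.~S. Bandeira, K.~Scheinberg and L.~N. Vicente, ``On partial sparse recovery,'' arXiv:1304.2809, 2013.

\bibitem{B} D.~Baron, M.~F. Duarte, M.~B. Wakin, S.~Sarvotham and R.~G. Baraniuk, ``Distributed compressive sensing,'' arXiv:0901.3403, 2009.

\bibitem{BCW} A.~Belloni, V.~Chernozhukov and L.~Wang, ``Square-root lasso: pivotal recovery of sparse signals via conic programming,'' \emph{Biometrika}, vol.~98, 2011.

\bibitem{DBWB} M.~A. Davenport, P.~T. Boufounos, M.~B. Wakin and R.~G. Baraniuk, ``Signal processing with compressive measurements,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~4, 2010.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

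\bibitem{FMSY} M.~P. Friedlander, H.~Mansour, R.~Saab and \"O.~Y{\i}lmaz, ``Recovering compressively sampled signals using partial support information,'' \emph{IEEE Trans. Inform. Theory}, vol.~58, 2012.

\bibitem{G} Y.~Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\Rbb^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Springer, 1988, pp.~84--106.

\bibitem{HW} M.~Herbster and M.~K. Warmuth, ``Tracking the best linear predictor,'' \emph{J. Mach. Learn. Res.}, vol.~1, 2001.

\bibitem{J} L.~Jacques, ``A short note on compressed sensing with partially known signal support,'' \emph{Signal Processing}, vol.~90, 2010; arXiv:0908.0660.

\bibitem{Li} N.~Littlestone, ``Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm,'' \emph{Machine Learning}, vol.~2, 1988.

\bibitem{MSW} D.~M. Malioutov, S.~R. Sanghavi and A.~S. Willsky, ``Sequential compressed sensing,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~4, 2010.

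\bibitem{M} J.~F.~C. Mota, N.~Deligiannis, A.~C. Sankaranarayanan, V.~Cevher and M.~R.~D. Rodrigues, ``Adaptive-rate sparse signal reconstruction with application in compressive background subtraction,'' arXiv:1503.03231, 2015.

\bibitem{PJ} H.~B. Petersen and P.~Jung, ``Robust instance-optimal recovery of sparse signals at unknown noise levels,'' arXiv:2008.08385, 2020.

\bibitem{PW} E.~Price and D.~P. Woodruff, ``$(1+\epsilon)$-approximate sparse recovery,'' in \emph{Proc. FOCS}, 2011.

\bibitem{VL} N.~Vaswani and W.~Lu, ``Modified-CS: modifying compressive sensing for problems with partially known support,'' \emph{IEEE Trans. Signal Process.}, vol.~58, 2010.

\bibitem{VZ} N.~Vaswani and J.~Zhan, ``Recursive recovery of sparse signal sequences from compressive measurements: a review,'' arXiv:1602.04518, 2016.

\bibitem{W} R.~Ward, ``Compressed sensing with cross validation,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, 2009.

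\bibitem{ZV} J.~Zhan and N.~Vaswani, ``Time invariant error bounds for modified-CS based sparse signal sequence recovery,'' arXiv:1305.0842, 2013.

\end{thebibliography}

\end{document}
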